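\documentclass[onecolumn,pre]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{The temperature threshold for detecting weak network geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In geometric network models, the temperature $T$ controls how strongly latent positions influence the edges. Michielan and Stegehuis argued that in geometric inhomogeneous random graphs with degree exponent $\tau\in(2,3)$, geometry is detectable at every fixed temperature, using degree-restricted cliques on more than $2T$ vertices. We prove that a pattern on four vertices suffices, even when $T$ grows polynomially with the network size $n$, and that no statistic reaches a higher order of temperature. The geometric graph can be distinguished with vanishing error from the non-geometric graph with the same edge probabilities if and only if $T=o(T_c)$. Here $T_c=n^{2(3-\tau)/7}(\log n)^{1/7}$ for $\tau>17/8$, and $T_c=n^{(25-8\tau)/32}$ for $\tau\le 17/8$. The optimal statistic counts four-cycles of missing edges between vertices that are almost certain to be connected. The transition at $\tau=17/8$ arises because degrees determine the vertex weights only approximately, and it disappears when the weights are observed.
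\end{abstract}

\maketitle

\section{Introduction}
Many network models place the vertices in a latent space and favor connections between nearby vertices. Combined with power-law vertex weights, this leads to the $\mathbb S^1$ model~\cite{serrano}, the hyperbolic random graph~\cite{krioukov} and the geometric inhomogeneous random graph (GIRG)~\cite{bringmann}. A temperature $T$ sets the influence of the distances. For $T>1$ the geometry is called weak, and this regime has been proposed as a description of several real networks~\cite{kolk}.

The positions are usually not part of the data, so one would like to decide from the edges whether they exist at all. For $T<1$, triangles weighted by their degrees answer this question~\cite{mls}. For $T>1$, the closest work to ours is by Michielan and Stegehuis~\cite{ms}. They optimize the growth exponents of expected subgraph counts, and find that degree-restricted $k$-cliques separate the GIRG from the Chung-Lu model when $k>2T$. Their main conclusion is that geometry is detectable at every fixed temperature. The required subgraph grows with $T$, however, and the method does not address the limits of arbitrary tests. They suggest induced subgraphs and centered counts as possible alternatives.

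Limits that hold for all tests have mainly been studied as a function of the dimension. For homogeneous graphs, signed triangles attain the threshold in many settings~\cite{bder,mwx,dmswx}. Signed four-cycles do better on the torus with the maximum norm~\cite{bb} and for some non-smooth connection functions~\cite{hl}, and they are also used to test for communities under degree heterogeneity~\cite{jkl}. GIRGs approach a non-geometric model when the dimension diverges~\cite{fgks}. These results do not cover a fixed dimension with a growing temperature and hidden heavy-tailed weights.

This paper determines the order of the highest temperature at which geometry can be detected, for every $\tau\in(2,3)$ and every fixed dimension. We make three contributions. First, we show that one four-vertex pattern, a four-cycle of \emph{non-edges} between vertices with prescribed degrees, detects geometry for all $1<T\ll T_c$, where $T_c$ is polynomial in $n$. Second, we prove that no test has vanishing error once $T$ is of order $T_c$, and that no test beats guessing when $T\gg T_c$. There is no logarithmic gap between the two bounds. Third, we show that hiding the weights lowers the order of the threshold exactly when $\tau\le17/8$.

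\paragraph*{Organization of the paper.} Section~\ref{sec:model} defines the models and states the results. Section~\ref{sec:upper} analyzes the four-cycle statistic, and Section~\ref{sec:lower} proves the matching impossibility result. Section~\ref{sec:cl} treats the Chung-Lu model, and Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Model}\label{sec:model}
We use the high-temperature GIRG of~\cite{ms}. Fix $\tau\in(2,3)$, $d\geq1$ and $w_0>0$. The vertices $i\in[n]$ have independent weights $w_i$, with density proportional to $w^{-\tau}$ on $[w_0,\infty)$ and mean $\mu$. They also have independent uniform positions $x_i$ on the torus $\mathbb R^d/\mathbb Z^d$, with maximum-norm distance $|\cdot|$. Given these variables, edges are present independently with probabilities
\begin{equation}\label{eq:girg}
p_{ij}=\min\Big(1,\frac{w_iw_j}{n\mu|x_i-x_j|^{d/T}}\Big),
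\end{equation}
where $T=T(n)>1$. We write $P$ for the law of the graph.

We compare $P$ with two non-geometric laws, under both of which the edges are independent given the weights. Under $Q$, the edge probabilities are $\E[p_{ij}\mid w_i,w_j]$. Equivalently, every pair in~\eqref{eq:girg} draws its own independent distance. Thus $Q$ keeps the edge probabilities of $P$ and removes only the common space, as is standard in geometry detection~\cite{bder}. Under the Chung-Lu law $Q_0$, which is the null model of~\cite{ms}, the edge probabilities are $\min(1,w_iw_j/(n\mu))$.

The smallest possible sum of the two error probabilities of a test is one minus the total variation distance $\TV$. Tests may use the model parameters, including $T$. Unless stated otherwise, they see only the graph. Define
\begin{equation}
T_w=n^{2(3-\tau)/7}(\log n)^{1/7},\qquad
T_c=\begin{cases}T_w,&17/8<\tau<3,\\ n^{(25-8\tau)/32},&2<\tau\le17/8.\end{cases}
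\end{equation}

\begin{theorem}\label{thm:main}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If $T/T_c\to0$, then $\TV(P,Q)\to1$. A degree-based count of four-cycles of non-edges gives a test with vanishing error.
\item[(ii)] If $\liminf T/T_c>0$, then $\limsup\TV(P,Q)<1$. If $T/T_c\to\infty$, then $\TV(P,Q)\to0$.
\item[(iii)] If the weights are observed together with the graph, then (i) and (ii) hold with $T_w$ in place of $T_c$ for all $\tau\in(2,3)$, with the count based on the weights.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cl}
$\TV(P,Q_0)\to1$ if $T/\sqrt n\to0$, and $\TV(P,Q_0)\to0$ if $T/\sqrt n\to\infty$. Moreover, there is $\varepsilon>0$ such that for $T\le n^\varepsilon$, the count in Theorem~\ref{thm:main}(i) is with high probability positive under $P$ and zero under $Q_0$.
\end{theorem}

The last statement contains the detectability conclusion of~\cite{ms}, with four vertices in place of more than $2T$. For $T_c\ll T\ll\sqrt n$, the GIRG can be told apart from the Chung-Lu model through its slightly higher edge density. By Theorem~\ref{thm:main}(ii), this gives no evidence of geometry.

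\paragraph*{Notation.} Put
\[
\gamma=1/T,\qquad a=\tau-1\in(1,2),\qquad N=n^{(3-\tau)/2}.
\]
Then $T_w^7=N^4\log n$, and $T_c^8=N^4n^{1/4}$ for $\tau\le17/8$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\tO$ hides powers of $\log n$. We abbreviate ``with probability tending to one'' by whp. By passing to subsequences, we may treat different ranges of $T$ separately.

\paragraph*{Logarithmic coordinates.} Let
\[
s_i=\log\frac{2^{d\gamma/2}w_i}{\sqrt{n\mu}},\qquad \xi(x)=\min\big(-d\log(2|x|),\,3\log n\big),\qquad p(u,x)=\min\big(1,e^{u+\gamma\xi(x)}\big).
\]
The density of $s_i$, multiplied by $n$, is of order $Ne^{-as}$ on $[s_{\min},\infty)$, where $s_{\min}=-\frac12\log n+O(1)$. For uniform $x$, the variable $-d\log(2|x|)$ is standard exponential. Without the truncation at $3\log n$, we would have $p_{ij}=p(s_i+s_j,x_i-x_j)$. The truncation changes $P$ and $Q$ by at most $1/n$ in total variation, also jointly with the weights, and we adopt it from now on.

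The edge probabilities of $Q$ are then $q(s_i+s_j)$, where $q(u)=\int p(u,x)dx$. With $\kappa=\int e^{\gamma\xi(x)}dx\le1+3\log n$,
\begin{equation}\label{eq:q}
q(u)\le\kappa e^u,\quad\text{with equality for }u\le-3\gamma\log n.
\end{equation}
For $u\geq0$ we have $p=q=1$, and for $u<0$ we have $1-p\le|u|$. For $-1\le u<0$ and fixed $k$, with norms taken over $x$,
\begin{equation}\label{eq:basic}
1-q(u)\geq\frac{cu^2}{\gamma+|u|},\qquad \|p(u,\cdot)-q(u)\|_k\le C_k\min(|u|,\gamma),\qquad \|p(u,\cdot)-q(u)\|_\infty\le\min(|u|,3\gamma\log n).
\end{equation}
The first bound follows by restricting to $\xi\le|u|/(2\gamma)$. The others follow from $0\le p(u,x)-e^u\le\min(|u|,\gamma\xi(x))$.

\section{Missing four-cycles: $T\ll T_c$}\label{sec:upper}
A pair with $s_i+s_j\approx-\delta$ is a non-edge with probability of order $\delta$, and the distance changes this probability by order $\gamma$. The relative effect of geometry is therefore largest on pairs that are almost certain to be connected. We first compute this effect on a single four-cycle.

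\begin{lemma}\label{lem:four}
Fix the weights on a four-cycle of vertex pairs, and write $u_e=s_i+s_j$ for its pairs $e=\{i,j\}$. The probability that all four pairs are non-edges is at least as large under $P$ as under $Q$. If all $u_e\in[-1,-\gamma/8]$, the difference is at least $c\gamma^4$.
\end{lemma}
\begin{proof}
The position differences along any three of the pairs are independent and uniform. Substitute
\[
p(u,x)=\min(1,e^u)+\int_0^{\max(-u,0)/\gamma}\gamma e^{u+\gamma t}\,\ind\{\xi(x)>t\}\,dt
\]
into the product of the four factors $1-p$. Only the term with four indicators differs between $P$ and $Q$. The difference thus equals
\[
\gamma^4\int\Gamma(t)\prod_e e^{u_e+\gamma t_e}\ind\{0<t_e<-u_e/\gamma\}\,dt,\qquad \Gamma(t)=\Prob(\xi_e>t_e\ \forall e)-\prod_e\Prob(\xi_e>t_e),
\]
where $\xi_e=\xi(x_i-x_j)$.

The set $\{\xi>t\}$ is empty or a centered cube, so both terms of $\Gamma$ factorize over the $d$ coordinates. In one coordinate they equal $\int FG$ and $\int F\int G$, where $F$ and $G$ are each the convolution of the indicators of two centered arcs. Such a convolution is a non-increasing function of the distance to $0$. Chebyshev's integral inequality therefore gives $\Gamma\geq0$. If all $t_e$ equal $1/16$, then $F=G$ is not constant, and $\Gamma>0$. On $[0,1/8]^4$, the function $\Gamma$ is continuous and does not depend on $n$ or $\gamma$, which proves the second claim.
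\end{proof}

\paragraph*{The statistic.} Choose a resolution $\delta\in[\gamma/8,1/8]$ and a range $L\geq1$. For $0\le b<\lfloor L/\delta\rfloor$, put $t_b=1+b\delta$ and define the bins
\[
A_b=[t_b,t_b+\delta),\qquad B_b=[-t_b-4\delta,-t_b-3\delta).
\]
Given estimates $\hat s_i$ of the $s_i$, let
\begin{equation}\label{eq:X}
X=\sum_b\ \sum_{\substack{i<k\\ \hat s_i,\hat s_k\in A_b}}\ \sum_{\substack{j<l\\ \hat s_j,\hat s_l\in B_b}}\ind\{ij,\,jk,\,kl,\,li\text{ are non-edges}\}.
\end{equation}
We start with idealized estimates.

\begin{lemma}\label{lem:count}
Compute $X$ on a fixed set of at least $n/4$ vertices. Suppose that the pairs $(s_i,\hat s_i)$ are i.i.d., have the same law in both models, and are independent of the positions, and that the edges depend on them only through the $s_i$. Suppose that, uniformly over the bins $I=[t,t+\delta)$,
\begin{equation}\label{eq:bins}
n\Prob(\hat s_i\in I)\asymp N\delta e^{-at},\qquad \E\big[(\hat s_i-s_i)^4\mid\hat s_i\in I\big]\le\delta^4/32.
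\end{equation}
Then $m:=\E_PX-\E_QX\geq cLN^4\delta^3\gamma^4$. If in addition
\begin{equation}\label{eq:snr}
(\gamma/\delta)^8\min\big(LN^4\delta^7,\ e^{-4L}N^3\delta^4,\ e^{-4L}N\big)\to\infty,
\end{equation}
then the variance of $X$ is $o(m^2)$ in both models. Thresholding $X$ at the midpoint of its two means then has vanishing error.
\end{lemma}
\begin{proof}
For each $b$, the expected number of quadruples in~\eqref{eq:X} is of order $(N\delta)^4$. Given that a quadruple lies in the bins, Markov's inequality shows that all four errors $|\hat s-s|$ are at most $\delta/2$ with probability at least $1/16$. In that case all $u_e\in[-5\delta,-\delta]$. Lemma~\ref{lem:four} gives the bound on $m$.

Disjoint quadruples contribute independent terms. Two intersecting quadruples belong to the same $b$. If they share $\alpha$ vertices in $A_b$ and $\beta$ vertices in $B_b$, they require $8-\alpha\beta$ non-edges, at most four at each vertex. Given the latent variables, a required non-edge $ij$ has probability at most
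\[
4\delta\,(1+|\hat s_i-s_i|/\delta)(1+|\hat s_j-s_j|/\delta).
\]
By~\eqref{eq:bins}, these overlaps contribute at most
\[
C\frac L\delta\,(N\delta)^{8-\alpha-\beta}\delta^{8-\alpha\beta}e^{2L|\alpha-\beta|}
\]
to the variance. The ratio of $m^2$ to this expression is at least $c(\gamma/\delta)^8Le^{-2L|\alpha-\beta|}$ times
\[
N,\quad N^2\delta,\quad N^2\delta^2,\quad N^3\delta^4,\quad N^4\delta^7
\]
for $(\alpha,\beta)=(1,0),(2,0),(1,1),(2,1),(2,2)$ respectively, and the same holds with $\alpha$ and $\beta$ interchanged. Since $N^2\delta\geq N^2\delta^2=(N\cdot N^3\delta^4)^{1/2}$, condition~\eqref{eq:snr} covers all cases.
\end{proof}

\paragraph*{Observed weights.} Take $\hat s_i=s_i$, $\delta=\gamma/8$ and $L=\varepsilon\log n$. If $T\ll T_w$, then $LN^4\gamma^7\to\infty$ and $N^3\gamma^4\geq N^{5/7}/\log n$. Hence~\eqref{eq:snr} holds for a small constant $\varepsilon>0$. This proves the detection part of Theorem~\ref{thm:main}(iii).

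\paragraph*{Hidden weights: $\gamma\geq n^{-1/4}\log^2n$.} For $\tau>17/8$, this range contains all $T\ll T_c$, and we keep the above $\delta$ and $L$. For $\tau\le17/8$ we take $\delta=\gamma/8$ and $L=1$. Then $N^4\gamma^7\geq\log^{14}n$, and~\eqref{eq:snr} holds again.

In both models, the degree of $i$ given $s_i=s$ is binomial with mean $\lambda(s)=(n-1)\E q(s+s')$, where $s'$ is distributed as $s_i$. For $|s|\le L+5$,
\[
\lambda(s)\le C\sqrt n\,e^s\log n,\qquad \lambda'(s)\geq c\sqrt n\,e^s.
\]
The first bound follows from~\eqref{eq:q}. For the second, restrict $s'$ to weights below $2w_0$, and use $q'(u)\geq e^u\Prob(\xi<1)$ for $u\le-1$. Set $\hat s_i=\inf\{s:\lambda(s)\geq\deg(i)\}$. By Chernoff's bound and monotonicity of $\lambda$, whp
\begin{equation}\label{eq:zeta}
|\hat s_i-s_i|\le\zeta:=Cn^{-1/4}e^{L/2}\log n
\end{equation}
for every $i$ with $s_i$ or $\hat s_i$ in $[-L-2,L+2]$. For small $\varepsilon$, we have $\zeta=o(\gamma)$.

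On this event, the counts~\eqref{eq:X} based on $\hat s$ and on $s$ differ only through quadruples whose true values all lie within $\zeta$ of the required bins, one of them within $\zeta$ of an endpoint. The expected number of missing four-cycles of this kind is $O((\zeta/\delta)LN^4\delta^7)=o(m)$. The test therefore keeps its vanishing error when degrees replace weights.

\paragraph*{Hidden weights: $\gamma\le n^{-1/4}\log^2n$.} Now $\tau\le17/8$, and the estimation error can exceed $\gamma$. We need to control its distribution, and do so by measuring degrees into a reference set of low-weight vertices.

Split $[n]$ by label into three parts $V_1,V_2,V_3$ of nearly equal size. Let $R$ be the set of vertices in $V_2$ that have no neighbor in $V_1$. Let $e(R)$ be the number of edges inside $R$, and $D_i$ the number of neighbors of $i\in V_3$ in $R$. Put $\hat Y=\sqrt{2e(R)}$ and $y_i=\sqrt\kappa\,e^{s_i}$. The next lemma is proved in Appendix~\ref{ap:ref}.

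\begin{lemma}\label{lem:ref}
Let $\gamma\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. Under $P$ and under $Q$, the following hold whp. All weights in $R$ are at most $\log^2n$, and $\hat Y\asymp\sqrt n$. For every $i\in V_3$ with $s_i\le5$, the sum $\lambda_i$ of the connection probabilities from $i$ to $R$ satisfies
\[
|\lambda_i/y_i-\hat Y|\le r_n=\tO(1+\gamma^2\sqrt n).
\]
Under $Q$ one can take $r_n=O_{\Prob}(1)$. This includes $Q_0$, which is the case $\gamma=0$.
\end{lemma}

We compute $X$ on $V_3$, with
\[
\hat s_i=\log\frac{D_i}{\sqrt\kappa\,\hat Y},\qquad L=1,\qquad\delta=\max(\gamma/8,C_1n^{-1/4}),
\]
for a large constant $C_1$. Condition on all weights and positions, and on the graph on $V_1\cup V_2$. The $D_i$ are then independent sums of independent Bernoulli variables, and they are independent of the edges in $V_3$.

For $|s_i|\le5$, the success probabilities are $\tO(n^{-1/2})$. A sum of independent Bernoulli$(p_j)$ variables is within total variation distance $\sum p_j^2/\sum p_j$ of the Poisson law with the same mean~\cite{barbour}. Moreover, $\lambda_i=y_i\hat Y+\tO(1)$, so the squared Hellinger distance between the Poisson laws with means $\lambda_i$ and $y_i\hat Y$ is $\tO(n^{-1/2})$. Whp there are $O(N)$ such vertices, and $N\le n^{1/2-c}$. We can thus couple all their $D_i$ to agree whp with independent Poisson$(y_i\hat Y)$ variables. For $|s_i|>5$, Chernoff's bound shows that whp no such vertex enters a bin, with either the true or the Poisson variables.

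It therefore suffices to analyze the Poisson variables, conditionally on $\hat Y\asymp\sqrt n$ only. They satisfy the independence assumptions of Lemma~\ref{lem:count}. The variable $y_i\hat Y$ has density $az_0^az^{-a-1}$ on $[z_0,\infty)$, with $z_0\asymp1$. For $k\asymp\sqrt n$, it follows that $n\Prob(D_i=k)\asymp nk^{-a-1}\asymp N/\sqrt n$. Given $D_i=k$, the variable $y_i\hat Y$ has the Gamma law with shape $k-a$, restricted to $[z_0,\infty)$. Hence $\E[(\hat s_i-s_i)^4\mid D_i=k]=O(1/n)$. Each bin corresponds to order $\delta\sqrt n$ values of $k$, so~\eqref{eq:bins} holds for large $C_1$.

Since $N\delta^2\le1$, the left side of~\eqref{eq:snr} is of order
\[
N^4\gamma^8/\delta\asymp\min\big(N^4\gamma^7,\ N^4\gamma^8n^{1/4}\big).
\]
This diverges for $T\ll T_c$, because $T_c^8=N^4n^{1/4}$ and $T_c\geq n^{1/4}$. We threshold $X$ at the midpoint of its two conditional means in the Poisson model, which is a function of $\hat Y$ and the parameters. This completes the proof of Theorem~\ref{thm:main}(i).

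\section{Limits of any statistic: $T\gtrsim T_c$}\label{sec:lower}
We now prove the impossibility statements of Theorem~\ref{thm:main}. The main tool bounds the Kullback-Leibler divergence by a sum over cycles. It adapts the information percolation method of Polyanskiy and Wu~\cite{pw} and of Abbe and Boix-Adser\`a~\cite{ab}, and is proved in Appendix~\ref{ap:cycle}.

\begin{lemma}\label{lem:cycle}
Let $x=(x_v)$ be independent uniform points of the torus. Let $(Z_f)_{f\in F}$ be finitely many finite-valued observations that are independent given $x$. Suppose that the conditional law $W_f(\cdot|x)$ of $Z_f$ depends only on the position differences within a vertex set $S_f$. Let $Q_f$ be the unconditional law of $Z_f$, and $\chi_f=\sup_x\chi^2(W_f(\cdot|x)\,\|\,Q_f)$. For $F_0\subseteq F$, obtain $Z'$ from $Z$ by replacing every $Z_f$ with $f\notin F_0$ by an independent sample from $Q_f$. Then
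\[
\KL(Z\,\|\,Z')\le\sum_{\mathcal C}\prod_{f\in\mathcal C}16\chi_f.
\]
The sum is over the cycles $\mathcal C=(v_1,f_1,\dots,v_k,f_k)$, $k\geq2$, that use an observation outside $F_0$. In a cycle, the vertices and the observations are distinct, and $v_r,v_{r+1}\in S_{f_r}$ with $v_{k+1}=v_1$.
\end{lemma}

We treat two cases in parallel:
\begin{itemize}
\item[(W)] the weights are observed, $\tau\in(2,3)$, and $\gamma_*=\delta_*=1/T_w$;
\item[(H)] the weights are hidden, $\tau\le17/8$, $\gamma_*=1/T_c$ and $\delta_*=n^{-1/4}$.
\end{itemize}
Hiding the weights cannot increase the total variation distance, so (W) also covers Theorem~\ref{thm:main}(ii) for $\tau>17/8$. In both cases,
\begin{equation}\label{eq:scales}
\gamma_*\le\delta_*,\qquad N\delta_*^2\le n^{-c},\qquad N^4\gamma_*^8\le\delta_*.
\end{equation}
Assume that $\gamma\le C_2\gamma_*$, and let the constants $C$ depend on $C_2$. We will show that
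\begin{equation}\label{eq:goal}
\TV(P,Q)\le\big(1-e^{-C(\gamma/\gamma_*)^4}\big)^{1/2}+o(1),
\end{equation}
which gives all the remaining claims of Theorem~\ref{thm:main}.

We condition on $\max_iw_i\le n^{1/a}\log n$, which holds whp. The weights remain i.i.d., and their density changes by a factor $1+o(1)$ on its new support. Now all $|s_i|\le\log n$ and $s_i+s_{\min}\le-2$.

\paragraph*{Approximate weights.} In case (W), put $\hat s_j=s_j$, $\delta_j=\delta_*$ and $\delta(s)=\delta_*$. In case (H), we give the observer the additional variables
\[
z_j=\arctan s_j+\delta_*\epsilon_j.
\]
The $\epsilon_j$ are independent with density proportional to $(1-\epsilon^2)^{2K}$ on $[-1,1]$, where $K=K(\tau)$ is an integer chosen below. Let $I_j=\{s:|\arctan s-z_j|\le\delta_*\}$, with midpoint $\hat s_j$ and length $\delta_j$. Then $\delta_j\asymp\delta(s_j)$, where now $\delta(s)=\delta_*(1+s^2)$. In both cases,
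\begin{equation}\label{eq:integral}
N^4\gamma_*^8\int_{-\log n}^{\log n}\frac{ds}{\delta(s)}\le C.
\end{equation}

Put $\Delta=\delta_*\log^{13}n$, so that $\delta_j=o(\Delta)$ and $\log\kappa\le3\gamma\log n=o(\Delta)$. Call $j$ \emph{light} if $\hat s_j<-\Delta$, and \emph{heavy} otherwise. We reveal the exact weights of the heavy vertices. For heavy $i$ and light $j$, write $\hat u_{ij}=s_i+\hat s_j$, and call the pair \emph{critical} if $|\hat u_{ij}|\le\Delta$. All other pairs are non-critical.

\paragraph*{Step 1: non-critical pairs.} Let $P'$ be the model in which only the critical pairs use the positions, and all other pairs are drawn independently as in $Q$. We show that $\TV(P,P')\to0$.

Condition on the weights and the $z_j$. Apply Lemma~\ref{lem:cycle} with the edge indicators as observations and the critical pairs as $F_0$. Put $h=\gamma_*\log n$. For a pair with $s_i+s_j=u$, we have $\chi(u)=\|p(u,\cdot)-q(u)\|_\infty^2/(q(u)(1-q(u)))$ if $u<0$, and $\chi(u)=0$ otherwise. By~\eqref{eq:basic}, and because $|p-q|\le Che^u$ for $u\le-1$,
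\[
\chi(u)\le\frac{Ch^2}{h+|u|}\quad(-1\le u<0),\qquad \chi(u)\le Ch^2e^u\quad(u\le-1).
\]
Around a cycle, $\prod_ie^{-as_i}=\prod_ee^{-au_e/2}$. When we sum over the vertices and average over their weights, each pair therefore contributes at most the factor $g(u)=CNe^{-au/2}\chi(u)$. As $a<2$,
\[
\|g\|_1\le CNh^2\log n\le n^{-c},\qquad\|g\|_\infty\le CNh,\qquad\sup_{|u|\geq\Delta/2}g(u)\le CNh^2/\Delta.
\]

For triangles, the three sums $u_e$ can serve as integration variables, which gives at most $\|g\|_1^3$. For a longer cycle, choose a non-critical pair $ij$ on it. We may assume that $u=s_i+s_j<0$. Then either $|u|\geq\Delta/2$, or both vertices are heavy and $|s_i|\le2\Delta$. Bound the factor of this pair by the appropriate supremum. Then integrate the other vertices along the remaining path, and $s_i$ last. The expected divergence is at most
\[
\|g\|_1^3+C\Big(\frac{Nh^2\log n}{\Delta}+Nh\Delta\Big)\sum_{k\geq4}\|g\|_1^{k-1}
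\le\frac{CN^4\gamma_*^8\log^{12}n}{\Delta}+o(1)=o(1),
\]
by~\eqref{eq:scales}. Pinsker's inequality proves the claim.

\paragraph*{Step 2: independent hidden weights.} We next generate $P'$ and $Q$ from common side information, given which the light weights are independent.

Each critical pair is independently declared a \emph{candidate} with probability $\sigma=4\Delta$. Critical pairs that are not candidates are edges. A candidate is a non-edge with probability $(1-p)/\sigma$ in $P'$, and $(1-q)/\sigma$ in $Q$. Both numbers are at most $1/2$. For light $j$, let $S_j$ be its set of candidate partners, and let $Z_j\subseteq S_j$ consist of those that are not adjacent to $j$.

In case (H), a non-edge between two light vertices would couple their weights. We avoid this by splitting each such pair into two coins. For light $j,k$, put
\[
\hat u_{jk}=\hat s_j+\hat s_k,\qquad \hat q=\kappa e^{\hat u_{jk}},\qquad \theta=\max(1/2,\sqrt{\hat q}).
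\]
We \emph{mark} the pair with probability $\hat q/\theta^2=\min(4\hat q,1)$. For a marked pair, $j$ tosses a coin with success probability $\theta e^{s_j-\hat s_j}$, and $k$ tosses one with success probability $\theta e^{s_k-\hat s_k}$. The edge is present if the pair is marked and both coins succeed. By~\eqref{eq:q}, this has probability exactly $q(s_j+s_k)$.

We also regard the edge indicator between $j$ and a heavy vertex $i$ with $\hat u_{ij}<-\Delta$ as a coin of $j$. Pairs with $\hat u_{ij}>\Delta$ are edges for every value of $s_j\in I_j$. Thus every coin $\ell$ of $j$ has a success probability of the form $\theta_\ell(s_j)=\theta_\ell e^{s_j-\hat s_j}$, with $\theta_\ell$ known. If $\hat u$ belongs to the corresponding pair, then
\begin{equation}\label{eq:coins}
1-\theta_\ell(s)\asymp1-\theta_\ell\geq c\min(1,|\hat u|)\geq c\Delta\qquad(s\in I_j).
\end{equation}

The side information $\mathcal S$ consists of the revealed weights, the non-critical edges and the sets $S_j$. In case (H) it also contains the $z_j$, the marks and the coin outcomes $b_\ell$. It has the same law under $P'$ and $Q$, and is independent of the positions. Together with the $Z_j$, it determines the graph.

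In case (H), the likelihood of $\mathcal S$ factorizes over the light weights, so these are independent given $\mathcal S$. If $j$ has a critical pair, then $\hat s_j\geq s_{\min}+1$, and $I_j$ lies inside the support of the weight law. Let $t\in[0,1]$ be the relative position of $s$ in $I_j$. The conditional density of $s_j$ then satisfies
\begin{equation}\label{eq:post}
ce^{-\omega_j}\big(t(1-t)\big)^{2K}\le\delta_j\psi_j(s)\le Ce^{\omega_j}\big(t(1-t)\big)^{2K},
\end{equation}
where $\omega_j$ is the oscillation over $I_j$ of the log-likelihood
\[
\mathcal L_j(s)=\sum_\ell\big[b_\ell\log\theta_\ell(s)+(1-b_\ell)\log(1-\theta_\ell(s))\big].
\]
In case (W), $\psi_j$ is the point mass at $s_j$, and we set $\omega_j=0$.

Let $\mathcal G$ be the event that the following hold:
\begin{itemize}
\item $\sum_iw_i\le2\mu n$;
\item every interval of length $\Delta$ in $[-3,\infty)$ contains at most $C(N\Delta+\log n)$ of the $s_i$;
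\item in case (H), every light $j$ belongs to at most $C(w_j+\log n)$ marked pairs.
\end{itemize}
By the law of large numbers and Chernoff's bound, $\mathcal G$ holds whp. Write $\E'$ for expectation given weights, variables $z_j$ and marks in $\mathcal G$. Under $\E'$, all the variables $S_j$ and $\omega_j$ are independent. By~\eqref{eq:scales},
\begin{equation}\label{eq:Sj}
\E'|S_j|\le C\Delta(N\Delta+\log n)\le n^{-c_0},
\end{equation}
where $c_0>0$ depends only on $\tau$. We choose $K=\lceil2/c_0\rceil$. Then whp $|S_j|\le K$ for all $j$.

We claim that
\begin{equation}\label{eq:omega}
\E'e^{3\omega_j}\le C.
\end{equation}
To see this in case (H), consider $J_j=\sum_\ell\theta_\ell/(1-\theta_\ell)$. Coins with $\hat u\le-1$ contribute at most $C(w_j+\log n)$. Each other coin contributes at most $C/|\hat u|$, and its partner vertex has $s\geq-2$. Grouping these partners in intervals of length $\Delta$ bounds their contribution by $C(N+\Delta^{-1}\log n)\log n\le n^{1/2-c}$. Since $w_j\le C\sqrt n\,e^{-|s_j|}$ and $\delta_j^{-2}\asymp\sqrt n\,(1+s_j^2)^{-2}$, we obtain $\delta_j^2J_j\le C$.

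The function $\mathcal L_j$ is concave. Hence $\omega_j$ is at most the larger absolute value, over the two endpoints $s$ of $I_j$, of
\[
\delta_j\mathcal L_j'(s)=\sum_\ell\delta_j\frac{b_\ell-\theta_\ell(s)}{1-\theta_\ell(s)}.
\]
The terms are independent, and bounded by $1$ because of~\eqref{eq:coins}. The mean and the variance of the sum are both $O(\delta_j^2J_j)=O(1)$. Its exponential moments of any fixed order are therefore bounded, which proves~\eqref{eq:omega}.

\paragraph*{Step 3: one light vertex.} Under $P'$, given $\mathcal S$ and the heavy positions $x$, the sets $Z_j$ are independent with laws
\begin{equation}\label{eq:W}
W_j(Z|x)=\iint\prod_{i\in Z}r_i\prod_{i\in S_j\setminus Z}(1-r_i)\,dx_j\,\psi_j(ds),\qquad r_i=\frac{1-p(s_i+s,x_i-x_j)}{\sigma}.
\end{equation}
These depend only on position differences within $S_j$. Averaging over $x$ replaces $r_i$ by $\bar r_i=(1-q(s_i+s))/\sigma$. Call the resulting law $Q_j$. Under $Q$, given $\mathcal S$, the $Z_j$ are independent with exactly these laws. So Lemma~\ref{lem:cycle} applies again, now with one observation per light vertex.

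For a critical pair, define
\[
v_{ij}=\frac{\gamma\gamma_*}{\delta_j+|\hat u_{ij}|}.
\]
We show that, whenever $|S_j|\le K$,
\begin{equation}\label{eq:chi}
\chi_j\le Ce^{3\omega_j}\sum_{\substack{U\subseteq S_j\\|U|\geq2}}\prod_{i\in U}\frac{v_{ij}}\sigma
\le\frac{Ce^{3\omega_j}}{\sigma^2}\sum_{\substack{i,k\in S_j\\ i<k}}v_{ij}v_{kj}.
\end{equation}
The second inequality holds because $v_{ij}\le\sigma$. For the first, expand~\eqref{eq:W} in the products $\prod_{i\in U}(r_i-\bar r_i)$. The term $U=\emptyset$ is $Q_j(Z)$, and the terms with $|U|=1$ vanish on integrating $x_j$.

In case (W), discard the $i$ with $u=s_i+s_j\geq0$, for which $r_i=0$. The law $Q_j$ is a product measure, and orthogonality gives
\[
\chi^2(W_j(\cdot|x)\,\|\,Q_j)=\sum_{|U|\geq2}\frac{\big(\int\prod_{i\in U}(r_i-\bar r_i)\,dx_j\big)^2}{\prod_{i\in U}\bar r_i(1-\bar r_i)}.
\]
By H\"older's inequality and~\eqref{eq:basic}, each $i\in U$ contributes at most the factor
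\[
\frac{2\|r_i-\bar r_i\|_K^2}{\bar r_i}\le\frac{C\min(|u|,\gamma)^2(\gamma+|u|)}{\sigma u^2}\le\frac{C\gamma^2}{\sigma(\gamma+|u|)}\le\frac{Cv_{ij}}\sigma.
\]

In case (H), put $m_i=(\delta_j+|\hat u_{ij}|)/\sigma\le1$, so that $\bar r_i\le m_i$ on $I_j$. Fix $Z\subseteq S_j$. The integrands defining $W_j(Z|x)$ and $Q_j(Z)$ vanish unless $s_i+s<0$ for all $i\in Z$. This restricts $s$ to an initial segment of $I_j$, of length $\vartheta\delta_j$ say, and we may assume that $\vartheta\in(0,1]$. H\"older's inequality,~\eqref{eq:basic} and~\eqref{eq:post} give
\begin{equation}\label{eq:num}
|W_j(Z|x)-Q_j(Z)|\le Ce^{\omega_j}\vartheta^{2K+1}\sum_{|U|\geq2}(\gamma/\sigma)^{|U|}\prod_{i\in Z\setminus U}m_i.
\end{equation}
On the first half of the segment, $u=s_i+s\le-\vartheta\delta_j/2$ for all $i\in Z$. Hence $\sigma m_i\le|u|+2\delta_j\le5|u|/\vartheta$. Also $|u|/(\gamma+|u|)\geq c\vartheta$, because $\gamma\le C\delta_j$. By~\eqref{eq:basic}, $\bar r_i\geq c\vartheta^2m_i$ on this half. Together with~\eqref{eq:post} and $|Z|\le K$, this yields
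\begin{equation}\label{eq:den}
Q_j(Z)\geq ce^{-\omega_j}\vartheta^{4K+1}\prod_{i\in Z}m_i.
\end{equation}
The square of~\eqref{eq:num} divided by~\eqref{eq:den} is at most $Ce^{3\omega_j}\sum_{|U|\geq2}\prod_{i\in U}\gamma^2/(\sigma^2m_i)$. Finally, $\gamma^2/(\sigma^2m_i)\le Cv_{ij}/\sigma$. Summing over the at most $2^K$ sets $Z$ proves~\eqref{eq:chi}.

\paragraph*{Step 4: summing over cycles.} Let $H$ be the divergence $\KL(P'\|Q)$ between the conditional laws of $(Z_j)$ given $\mathcal S$, multiplied by the indicator of $\mathcal G\cap\{\max_j|S_j|\le K\}$.

For fixed $j$, the values $v_{ij}$ on critical pairs differ by a factor $\tO(1)$. By~\eqref{eq:Sj}, the sum $\bar v_j=\sigma\sum_iv_{ij}$ over these pairs is therefore smaller than each of them. For distinct critical pairs $ij$ and $kj$, equations~\eqref{eq:omega} and~\eqref{eq:chi} now give
\[
\E'\big[\chi_j\ind\{i,k\in S_j,\ |S_j|\le K\}\big]\le C(v_{ij}+\bar v_j)(v_{kj}+\bar v_j)\le Cv_{ij}v_{kj}.
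\]
The bounds~\eqref{eq:chi} for different $j$ are independent under $\E'$. Lemma~\ref{lem:cycle} with $F_0=\emptyset$ thus bounds $\E H$ by the expected sum of $\prod_eCv_e$ over all cycles of critical pairs. These cycles have even length. Moreover, a critical pair with $u=s_i+s_j$ satisfies $|u|\le2\Delta$ and
\[
v_{ij}\le C\gamma\gamma_*\,\varphi_{s_j}(u),\qquad \varphi_s(u)=\frac1{\delta(s)+|u|}.
\]

Cycles of length $2k\geq6$ are handled as in Step 1, by bounding one factor and integrating the others. By~\eqref{eq:scales}, they contribute at most
\[
C\log n\,\frac{N\gamma_*^2}{\delta_*}\sum_{k\geq3}\big(CN\gamma_*^2\log n\big)^{2k-1}=\tO\big((N\gamma_*^2)^2\big)=o(1).
\]
On a four-cycle, the two light values differ by at most $4\Delta$, so their functions $\varphi_s$ are comparable. The four sums satisfy $u_1+u_3=u_2+u_4$. Young's inequality gives $\|\varphi_s*\varphi_s\|_2^2\le\|\varphi_s\|_{4/3}^4\le C/\delta(s)$. By~\eqref{eq:integral}, the four-cycles contribute at most
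\[
CN^4(\gamma\gamma_*)^4\int_{-\log n}^{\log n}\|\varphi_s*\varphi_s\|_2^2\,ds\le C(\gamma/\gamma_*)^4.
\]

Hence $\E H\le C(\gamma/\gamma_*)^4+o(1)$. Apply the Bretagnolle-Huber inequality $\TV\le(1-e^{-\KL})^{1/2}$ given $\mathcal S$. Its right side is concave in $\KL$, so
\[
\TV(P',Q)\le(1-e^{-\E H})^{1/2}+o(1).
\]
With Step 1, this proves~\eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\section{Comparison with the Chung-Lu model}\label{sec:cl}
We now prove Theorem~\ref{thm:cl}. In our coordinates, the edge probability of $Q_0$ is $q_0(s_i+s_j)$, where $q_0(u)=\min(1,e^{u-d\gamma\log2})$.

\paragraph*{Missing four-cycles: $T\le n^\varepsilon$.} For small $\varepsilon$, Section~\ref{sec:upper} uses ordinary degrees and $\delta=\gamma/8$, and shows that $X>0$ whp under $P$. Under $Q_0$, the degree of $i$ given its weight is binomial with mean at most $\lambda(s_i-d\gamma\log2)$. As in~\eqref{eq:zeta}, whp every vertex in a bin has $\hat s_i\le s_i-d\gamma\log2+\zeta$. For $\hat s_i\in A_b$ and $\hat s_j\in B_b$, this gives
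\[
s_i+s_j-d\gamma\log2\geq-\gamma/2+d\gamma\log2-2\zeta>0.
\]
All these pairs are edges, so $X=0$.

\paragraph*{Edge density: $n^\varepsilon\le T\ll\sqrt n$.} Let $\Phi$ be the fraction of vertices $i\in V_3$ with $D_i=0$, and let $\phi(t)=\E e^{-tw_1}$. Condition on all weights and positions and on the graph on $V_1\cup V_2$. By Lemma~\ref{lem:ref}, $D_i=0$ has probability
\[
e^{-y_i\hat Y}+O(r_n/\sqrt n)+\tO(1/n).
\]
For $w_i\le\log^2n$, this uses that the connection probabilities to $R$ are $\tO(1/n)$, and that $ye^{-y\hat Y/2}\le C/\sqrt n$. For larger $w_i$, both the probability and $e^{-y_i\hat Y}$ are at most $e^{-c\log^2n}$.

We have $y_i=\beta w_i/\sqrt{n\mu}$, with $\beta=(2^{d\gamma}\kappa)^{1/2}\geq1+\gamma/3$ under $P$ and $Q$. For $Q_0$, the lemma applies with $\beta=1$. The weights in $V_3$ are independent of $\hat Y$, so two applications of Chebyshev's inequality give
\[
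\Phi=\phi\big(\beta\hat Y/\sqrt{n\mu}\big)+O_{\Prob}\big((1+r_n)/\sqrt n\big).
\]
The statistic $\phi(\hat Y/\sqrt{n\mu})-\Phi$ is therefore $O_{\Prob}(n^{-1/2})$ under $Q_0$, and whp at least $c\gamma\gg n^{-1/2}$ under $Q$. The same lower bound holds under $P$. For $T\le n^{1/3}$, this is because $(1+r_n)/\sqrt n=o(\gamma)$. For $T\geq n^{1/3}\gg T_c$, it follows from Theorem~\ref{thm:main}(ii).

\paragraph*{No difference: $T\gg\sqrt n$.} By Theorem~\ref{thm:main}(ii), it suffices to compare $Q$ with $Q_0$. We have $|q(u)-q_0(u)|\le C\gamma\min(1,e^u)$, and $q=q_0$ for $u\geq d\gamma$. The squared Hellinger distance for one pair is thus at most $C\gamma^2e^u$ if $u\le-1$, and at most $C\gamma^2/(\gamma+|u|)$ if $-1\le u\le d\gamma$. The expected sum of $e^u$ over all pairs is $O(n)$. On $[-1,1]$, the expected number of pairs per unit of $u$ is $O(N^2\log n)$. Given the weights, both models are product measures, so their expected squared Hellinger distance is at most
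\[
C\gamma^2\big(n+N^2\log n\,\log(1/\gamma)\big)\to0.
\]
This completes the proof.

\section{Conclusion}\label{sec:conclusion}
We have determined the order of the temperature at which weak geometry becomes undetectable. The deciding evidence lies in the rare missing edges between vertices whose weight product is just below $n\mu$. Four-cycles of such non-edges reach the threshold, so larger subgraphs, eigenvalues and embedding methods cannot improve its order.

The two forms of the threshold have a common explanation. At resolution $\delta\gtrsim1/T$, each unit of log-weight contributes order $N^4/(T^8\delta)$ to the squared signal-to-noise ratio. With known weights one takes $\delta\asymp1/T$. Degrees resolve weights of order $\sqrt n$ only to a relative error $n^{-1/4}$, and this becomes the binding constraint for $\tau\le17/8$.

Our tests use the model parameters, and it remains open whether a parameter-free test reaches the same threshold. The limiting error for $T\asymp T_c$ is also open. Finally, the exponents rely on the cap $\min(1,\cdot)$ in~\eqref{eq:girg}. We make no claim for the smooth connection function of the $\mathbb S^1$ model, although Lemma~\ref{lem:cycle} applies to it as well.

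\appendix
\section{Proof of Lemma~\ref{lem:ref}}\label{ap:ref}
Put $f=e^{\gamma\xi}/\kappa-1$, so that $\int f=0$ and $|f|=\tO(\gamma)$. If $y_iy_j\le1/2$, the connection probability of $i$ and $j$ is $y_iy_j(1+f(x_i-x_j))$ under $P$, and $y_iy_j$ under $Q$. Let $Y=\sum_{j\in R}y_j$.

Condition on all weights and on the positions in $V_1$. Whp $\sum_iw_i\le2\mu n$ and $\max_iw_i\le n^{1/a}\log n$. The events $\{j\in R\}$, $j\in V_2$, are then independent. Their probabilities are at most $e^{-cw_j}$, and at least $c$ if $w_j\le2w_0$. So whp all weights in $R$ are at most $\log^2n$, and $Y\asymp\sqrt n$.

Under $P$, fix $i\in V_2\cup V_3$ and condition also on $x_i$. For $j\in V_2\setminus\{i\}$ with $w_j\le\log^2n$, the variables $\ind\{j\in R\}y_jf(x_i-x_j)$ are independent and bounded by $\tO(\gamma/\sqrt n)$. As a function of $x_j$, the probability $\prod_{k\in V_1}(1-p_{jk})$ of $j\in R$ varies by at most $\tO(\gamma)\sum_ky_jy_k=\tO(\gamma)$. Since $\int f=0$, each of these variables has mean $\tO(\gamma^2/\sqrt n)$. By Hoeffding's inequality, whp for all $i\in V_2\cup V_3$,
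\[
\sum_{j\in R\setminus\{i\}}y_jf(x_i-x_j)=\tO(1+\gamma^2\sqrt n).
\]
For $i\in V_3$ with $s_i\le5$, this gives $\lambda_i/y_i=Y+\tO(1+\gamma^2\sqrt n)$.

Given $R$ and all latent variables, the edges inside $R$ are independent. The same estimate shows that $2e(R)$ has conditional mean $Y(Y+\tO(1+\gamma^2\sqrt n))$ and variance $O(n)$. Hence whp $\hat Y=Y+\tO(1+\gamma^2\sqrt n)$. Under $Q$ we have $\lambda_i/y_i=Y$, and the conditional mean is $Y^2-\sum_{j\in R}y_j^2=Y^2-\tO(1)$. Chebyshev's inequality then gives $\hat Y=Y+O_{\Prob}(1)$. \qed

\section{Proof of Lemma~\ref{lem:cycle}}\label{ap:cycle}
\paragraph*{Contraction.} We first show that the channel $W=W_f$ contracts the Kullback-Leibler divergence by the factor $\eta_f=\min(1,16\chi_f)$. Bounds of this type in terms of the Hellinger diameter are known~\cite{op}; we give a direct argument.

Write $W_x=W(\cdot|x)$. For all $x,x'$, we have $\sum_z(\sqrt{W_x(z)}-\sqrt{W_{x'}(z)})^2\le4\chi_f$. Take input laws $\nu'\ll\nu$, put $\phi=d\nu'/d\nu-1$, and let $x,x'$ be independent with law $\nu$. By Cauchy-Schwarz,
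\[
\big(\nu'W(z)-\nu W(z)\big)^2=\big(\E[\phi(x)(W_x(z)-W_{x'}(z))]\big)^2
\le4\,\nu W(z)\,\E\big[\phi(x)^2\big(\sqrt{W_x(z)}-\sqrt{W_{x'}(z)}\big)^2\big].
\]
Dividing by $\nu W(z)$ and summing over $z$ gives $\chi^2(\nu'W\|\nu W)\le16\chi_f\,\chi^2(\nu'\|\nu)$. The identity
\[
\KL(\nu'\|\nu)=\int_0^1\chi^2\big(\nu'\,\|\,(1-t)\nu'+t\nu\big)\frac{dt}t
\]
transfers this bound to $\KL$. Ordinary data processing gives the factor $1$.

\paragraph*{Percolation.} Order the observations with $F_0$ first. The chain rule gives
\[
\KL(Z\|Z')=\sum_{f\notin F_0}I(Z_f;Z_{<f}),
\]
where $I$ is mutual information; compare the edge-by-edge bounds in~\cite{bbn}. Let $X_g$ denote the position differences within $S_g$. Declare each $g$ open independently with probability $\eta_g$. Let $Y_g$ equal $X_g$ if $g$ is open, and an erasure symbol otherwise.

For any collection $O$ of variables $Z_{g'}$ and $Y_{g'}$ with $g'\neq f,g$, contraction gives
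\[
I(Z_f;O,Z_g)\le I(Z_f;O)+\eta_gI(Z_f;X_g\mid O)=I(Z_f;O,Y_g).
\]
Replacing the earlier observations one at a time, we obtain $I(Z_f;Z_{<f})\le I(Z_f;Y_{<f})$. This is the erasure comparison of~\cite{pw}.

Condition on the set of open $g<f$, and consider the connected components formed by their sets $S_g$. If the vertices of $S_f$ lie in distinct components, translating the components independently shows that $Z_f$ is independent of $Y_{<f}$. Otherwise, the mutual information is at most $I(Z_f;x)\le\chi_f$. In that case a shortest open path between two vertices of $S_f$, together with $f$, forms a cycle whose last observation is $f$. A union bound over these paths, summed over $f\notin F_0$, proves the lemma. \qed

\end{document}
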